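# Approximate Planning from $m$ Initial Distributions with Heterogeneous Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which logarithmic factors are necessary in reinforcement learning with a generative model. A discounted Markov decision process has $A_s$ actions at state $s$, and $N=\sum_s A_s$ state-action pairs. An agent that samples adaptively must return, with probability at least $1-\delta$, an $\epsilon$-optimal policy for each of $m$ given initial distributions. We show that the worst-case sample complexity is

$$
\Theta\left(\frac{1}{(1-\gamma)^3\epsilon^2}\sum_{s}A_s\ln\frac{\min\{m,\;N/A_s\}}{\delta}\right). \tag{1}
$$

The upper bound holds for every discount factor and accuracy. The lower bound holds when the effective horizon is at least logarithmic in the number of states and $\epsilon$ is at most a small constant times that horizon. Expression (1) has the same order as the Zhou–Tian formula for top-$m$ arm identification, with states as arms and action counts as variances. The algorithm allocates confidence according to the action counts and limits how much a plan may rely on any one batch of samples. The lower bound uses a dual argument with a product prior.

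## 1 Introduction

In reinforcement learning with a generative model, an agent may request a next-state sample from any state-action pair of an unknown Markov decision process (MDP). Its goal is to find a near-optimal policy with few requests. For $N$ pairs and effective horizon $H=1/(1-\gamma)$, the best known bound is $O(NH^3\epsilon^{-2}\ln(N/\delta))$. This is optimal among agents that fix their requests in advance (Zurek and Chen, 2026).

Adaptive agents may do better. In a bandit problem, median elimination replaces $\ln(N/\delta)$ by $\ln(1/\delta)$ (Even-Dar et al., 2002). That paper also applied the idea to MDPs, but with a suboptimal power of $H$. To our knowledge, it has remained open how much of the logarithm can be removed at the optimal rate $H^3$.

The answer depends on two features that bounds with hidden logarithms do not distinguish. The first is the number $m$ of initial conditions the agent must serve. A planner may face one initial distribution, a list of deployment scenarios, or every state. The second is how the actions are distributed over the states. A routing problem, for instance, may have a few hubs with many actions and many states with only two.

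We determine the joint dependence on both features up to universal constants. Our starting point is the work of Zhou and Tian (2022) on top-$m$ arm identification with heterogeneous variances. They give each arm a failure probability proportional to its sampling cost. For cheap arms, they grade the failure probability so that it is paid only for the $m$ unknown arms that matter. Here the cost of a state is $A_s$, and the role of the top $m$ arms is played by the $m$ unknown optimal occupancy measures, whose total mass is $m$.

This allocation prevents the optimal policy from being underestimated. We must also prevent a poor policy from being overestimated, and a union bound over pairs would bring back $\ln N$. We instead give each batch of samples a capacity, draw a new batch when the planner has used up that capacity, and average the resulting plans. It then suffices to control the total error over all batches, which can be done uniformly over value functions with no logarithmic loss.

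## 2 Related Works

Azar et al. (2013) obtained the rate $NH^3\epsilon^{-2}\ln(N/\delta)$ for policy learning at small $\epsilon$, together with a matching lower bound for estimating all action values. Sidford et al. (2018) and Agarwal et al. (2020) enlarged the range of $\epsilon$. Li et al. (2020) covered the full range with the factor $\ln(NH/(\epsilon\delta))$. Zurek and Chen (2026) reduced this factor to $\ln(N/\delta)$ and proved it optimal for nonadaptive sampling. Theirs is the closest result. Our bound is never larger in order, and it can be smaller by a factor $\ln N$.

For bandits, the worst-case complexities of best-arm and top-$m$ identification are due to Even-Dar et al. (2002), Mannor and Tsitsiklis (2004), Kalyanakrishnan and Stone (2010), and Kalyanakrishnan et al. (2012). Zhou and Tian (2022) showed that $\ln m$ turns into an entropy as the variances become heterogeneous. We adapt both their confidence allocation and their lower-bound method.

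Several other ingredients have precedents:

- Policies are extracted from averaged occupancy measures in primal-dual methods (Jin and Sidford, 2020).
- Replanning when a count reaches a threshold is standard in online learning (Jaksch et al., 2010), and Zhang et al. (2024) take a union bound over configurations of sample batches.
- Learning on a mixture of tasks and then removing half of them comes from collaborative learning (Blum et al., 2017).
- Our optimism lemma uses the leave-one-out device of Agarwal et al. (2020). Zurek and Chen (2026) already removed the logarithms of $H$ and $1/\epsilon$ from the plug-in analysis, by bracketing Bellman residuals.
- Our hard instances combine the self-loops of Azar et al. (2013) with routing trees as in Jaksch et al. (2010).

## 3 Preliminary

**System model:** There are $S\ge2$ states, numbered so that $A_1\ge\dots\ge A_S$. The rewards $r(s,a)\in[0,1]$ and the discount $\gamma\in(0,1)$ are known. The transition distributions $P_{sa}$ are unknown. Write $\beta=1-\gamma=1/H$. For a vector $U\in\mathbb R^S$, let $P_{sa}U$ and $\mathrm{Var}_{sa}(U)$ be its mean and variance under $P_{sa}$, and let $\rho U$ be its mean under a distribution $\rho$.

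Policies may be randomized and history-dependent. The discounted value of a policy $\sigma$ is $V^\sigma\in[0,H]^S$, and the optimal value is $V^*$. We also use the normalized values $U^\sigma=\beta V^\sigma$ and $U^*=\beta V^*$.

**$(\epsilon,\delta)$ planning from $m$ initial distributions:** The agent is given $\rho_1,\dots,\rho_m$ and returns policies $\hat\sigma_1,\dots,\hat\sigma_m$. With probability at least $1-\delta$, they must satisfy

$$\rho_jV^{\hat\sigma_j}\ge\rho_jV^*-\epsilon\quad\text{for all }j\in[m].$$

We take $m\le S$, since a solution for the $S$ point masses serves every distribution. Throughout, $0<\epsilon\le H$ and $0<\delta\le0.1$.

**Algorithm class:** An algorithm repeatedly chooses a pair, based on everything it has observed, and receives an independent sample from $P_{sa}$. It stops after $T$ samples. It is *valid* if it meets the requirement above on every instance.

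**Worst-case sample complexity:** We write $\mathrm{SC}=\inf\sup\mathbb E[T]$. The infimum is over valid algorithms, and the supremum is over $(P,r,\rho_{1:m})$, with $\epsilon,\delta,\gamma,m,A_{1:S}$ fixed.

**Measure of heterogeneity:** For a positive vector $a$, let $\mathrm{Ent}(a)$ be the Shannon entropy of $a/\sum_i a_i$. Define

$$\Gamma=\sum_{s=1}^SA_s\ln\frac{\min\{m,N/A_s\}}{\delta}.$$

## 4 Main Result: Worst-case Sample Complexity

**Theorem 4.1.** *For all parameters, $\mathrm{SC}=O(H^3\Gamma/\epsilon^2)$. If every $A_s\ge2$, $H\ge\max\{2,\log_2(2S/m)\}$ and $\epsilon\le H/2000$, then*

$$\mathrm{SC}=\Theta\left(H^3\Gamma/\epsilon^2\right).$$

*The constants are universal, and the lower bound holds with point masses as the initial distributions.*

To compare this with top-$m$ identification, partition the states into the classes $\{s:2^{i}\le A_s/A_S<2^{i+1}\}$. Let $G^{\rm big}$ be the union of the classes with more than $2m$ members, and let $G^{\rm small}$ contain the other states. Let $G^{\rm red}$ consist of $G^{\rm small}$ and any $2m$ members of each big class.

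**Lemma 4.2.**

$$\Gamma=\Theta\Big(N\ln\frac1\delta+\sum_{s\in G^{\rm big}}A_s\ln m+\sum_{s\in G^{\rm small}}A_s\,\mathrm{Ent}(A_{G^{\rm red}})\Big).$$

Thus (1) has the same order as the expression in Theorem 4.1 of Zhou and Tian (2022), with variances $H^3A_s$. Three special cases show its range.

- For one initial distribution, the complexity is $\Theta(NH^3\epsilon^{-2}\ln(1/\delta))$. No logarithm of $N$, $H$ or $1/\epsilon$ remains.
- For equal action sets, it is $\Theta(NH^3\epsilon^{-2}\ln(m/\delta))$.
- If the action counts decay geometrically, it is $\Theta(NH^3\epsilon^{-2}\ln(1/\delta))$ for every $m$. Serving all states then costs the same order as serving one.

The theorem also settles the usual all-states objective for arbitrary action sets.

**Corollary 4.3.** *Let every $A_s\ge2$, $H\ge2$ and $\epsilon\le H/2000$. The worst-case sample complexity of finding one stationary, possibly randomized, policy that is $\epsilon$-optimal at every state is*

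$$\Theta\left(\frac{NH^3}{\epsilon^2}\Big(\ln\frac1\delta+\mathrm{Ent}(A_{1:S})\Big)\right).$$

Lemma 4.2 and Corollary 4.3 are proved in Appendix A. Sections 5 and 6 establish the two sides of Theorem 4.1.

## 5 Algorithms

### 5.1 Adapting Existing Algorithms

**Plug-in planning:** One can sample every pair equally and solve the empirical MDP. The planner is attracted to overestimated pairs, so the analysis guards against all $N$ of them. The resulting bound contains $\ln(N/\delta)$ even when $m=1$.

**Statewise median elimination:** One can run a bandit algorithm at each state inside value iteration. The values of the arms then change between iterations, and each step needs accuracy of order $\epsilon/H$. This loses powers of $H$.

The algorithm below keeps the plug-in planner, and draws additional samples only for the pairs that the planner relies on.

### 5.2 The Optimal Capacity-Based Algorithm

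Set

$$\alpha=\frac{\epsilon}{18H},\qquad n_0=\Big\lceil\frac{64H}{\alpha^2}\Big\rceil,\qquad L_s=\Big\lceil\ln\frac{\min\{m,N/A_s\}}\delta\Big\rceil,\qquad \Xi_i=S+\ln\frac1\delta+\frac N{i^4}.$$

A *block* $b=(s,a,\ell)$, for $\ell=0,1,\dots$, has weight $w_b=L_s+\ell$ and consists of $n_0w_b$ independent samples from $P_{sa}$. Its empirical distribution is $\hat P_b$. In $P_b$ and $\mathrm{Var}_b$, the subscript stands for the pair $(s,a)$.

For the analysis, all blocks are generated independently in advance. The algorithm pays only for those it draws. Each pair has a *current* block, initially the one with $\ell=0$.

In the following subroutine, the states $1,\dots,i-1$ are *frozen*. Each frozen state $f$ has a stored value $v(f)\in[0,1]$ and a stored policy $\sigma_f$.

> **Algorithm 1: Spread$(\rho,i,B)$**
>
> 1. Set the load $\mu(b)$ of every block to zero. Run a clock $\tau$ from $0$ to $1$, applying steps 2 and 3.
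> 2. Solve the empirical MDP that uses the current blocks, has rewards $\beta r$, and stops with payoff $v(f)$ at a frozen state $f$. Let $U_\tau$ be its optimal value. For an optimal stationary policy started from $\rho$ in this MDP, let $d_\tau(b)=\beta\sum_{t\ge0}\gamma^t\Pr(\text{block } b\text{ is used at step }t)$.
> 3. Increase each $\mu(b)$ at rate $d_\tau(b)$. When $\mu(b)$ reaches the capacity $w_b/B$, draw the next block of that pair, make it current, and return to step 2.
> 4. At $\tau=1$, set $\pi(a\mid s)\propto\sum_\ell\mu(s,a,\ell)$, with an arbitrary choice where all loads vanish. Let $\sigma$ follow $\pi$ until it reaches a frozen state $f$, and run $\sigma_f$ from then on.
>
> **Return** $\sigma$ and $\bar U=\int_0^1U_\tau\,d\tau$.

The loads sum to at most one, so the blocks replaced during a call have total weight at most $B$. A call therefore solves at most $B+1$ MDPs and draws at most $2Bn_0$ samples.

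The first lemma says that $\bar U$ is nearly optimistic, whichever blocks are current. This is where the choice of $L_s$ is used.

**Lemma 5.1.** *There is a random vector $\underline U$, determined by the blocks, with the following properties.*

*(a) Any call in which $v(f)\ge\underline U(f)$ at all frozen states returns $\bar U\ge\underline U$.*

*(b) With probability at least $1-\delta/16$, we have $\rho_j\underline U\ge\rho_jU^*-3\alpha$ for all $j$.*

The second lemma controls overestimation. Define the *excess* of block $b$ on a vector $W$ by

$$x_b(W)=\big[(\hat P_b-P_b)W-\alpha\mathrm{Var}_b(W)-\alpha\beta\big]_+ .$$

An individual block may have large excess, but the total is small for every $W$.

**Lemma 5.2.** *With probability at least $1-\delta/4$, simultaneously for all $i\in[m]$ and $W\in[0,1]^S$,*

$$\sum_{b=(s,a,\ell):\,s\ge i}w_b\,x_b(W)\le\alpha\beta\,\Xi_i.$$

The capacities turn this total into a guarantee on the returned policy. Let $\phi(x)=x+\alpha(2-x^2)$, applied coordinatewise to vectors. On $[0,1]$ we have $0\le\phi'\le1$ and $\phi(x)\le x+2\alpha$.

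**Lemma 5.3.** *Assume the event of Lemma 5.2. Let $i\le m$ and $\eta\ge0$, and suppose that $v(f)\le\phi(U^{\sigma_f}(f))+\eta$ at every frozen state. Then the output of Spread$(\rho,i,B)$ satisfies*

$$\rho\bar U\le\rho\,\phi(U^\sigma)+\eta+\alpha\,\Xi_i/B.$$

These lemmas are proved in Appendix B.

We serve the initial distributions in $R=\lfloor\log_2m\rfloor+1$ halving rounds. With no frozen states, each round would need $B$ of order $N$, and the total $N\ln m$ can exceed $\Gamma$. We therefore first solve and freeze a few states with the largest action sets. Let $k=\lceil R^{1/4}\rceil$, so that $k\le m$.

> **Algorithm 2: Freeze-and-Halve**
>
> 1. Draw block $(s,a,0)$ for every pair.
> 2. For $i=1,\dots,k-1$, call Spread$(\text{point mass at }i,\ i,\ i^2\Xi_i)$. Freeze $i$ with $v(i)=\bar U(i)$ and $\sigma_i=\sigma$.
> 3. Set $J=[m]$. While $J$ is nonempty:
>    - Call Spread$(|J|^{-1}\sum_{j\in J}\rho_j,\ k,\ \Xi_k)$ to obtain $\sigma$ and $\bar U$.
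>    - For each $j\in J$, let $\hat u_j$ be the average of $\lceil\alpha^{-2}\ln(m/\delta)\rceil$ fresh rollouts of $\sigma$ from $\rho_j$.
>    - Take the $\lceil|J|/2\rceil$ indices with the smallest $\rho_j\bar U-\hat u_j$. Set $\hat\sigma_j=\sigma$ for them and remove them from $J$.
>
> **Return** $\hat\sigma_1,\dots,\hat\sigma_m$.

A rollout draws $t\ge0$ with probability $\beta\gamma^t$, simulates $t$ transitions, and reports $r(s_t,a_t)$. Its result lies in $[0,1]$ and has mean $\rho_jU^\sigma$. It uses at most $H$ samples in expectation.

**Theorem 5.4.** *Freeze-and-Halve is valid and uses $O(H^3\Gamma/\epsilon^2)$ samples in expectation.*

*Proof.* **Accuracy.** At most $2m$ estimates $\hat u_j$ are formed. By Hoeffding's inequality, conditionally on the past, each has error greater than $\alpha$ with probability at most $2(\delta/m)^2$. So all are accurate except with probability $0.4\delta$. With probability at least $1-\delta$, this event and those of Lemmas 5.1(b) and 5.2 all hold. Assume that they do.

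By induction over step 2, Lemmas 5.1(a) and 5.3 give

$$\underline U(i)\le v(i)\le\phi(U^{\sigma_i}(i))+\alpha\sum_{l\le i}l^{-2}\qquad(i<k).$$

Lemma 5.3 therefore applies in step 3 with $\eta=2\alpha$. Fix a round and put $g_j=\rho_j(\bar U-U^\sigma)$. Since $\phi(x)\le x+2\alpha$, the average of $g_j$ over $J$ is at most $5\alpha$. By Lemma 5.1,

$$0\le\rho_j(U^*-U^\sigma)\le g_j+3\alpha. \tag{2}$$

Markov's inequality, applied to $g_j+3\alpha$, shows that more than half of the indices have $g_j\le13\alpha$. Each selected index thus has estimated gap at most $14\alpha$, and so $g_j\le15\alpha$. By (2), its normalized suboptimality is at most $18\alpha=\beta\epsilon$.

**Number of samples.** The function $A\mapsto A\ln(eN/A)$ is increasing on $[1,N]$, and $m\le N$. Each term of $\Gamma$ is therefore at least $\ln(em)$, and

$$\Gamma\ge S\ln(em),\qquad\Gamma\ge N\ln(1/\delta). \tag{3}$$

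Step 1 takes $n_0\sum_sA_sL_s\le2n_0\Gamma$ samples. The parameters $B$ of all calls sum to

$$\sum_{i<k}i^2\Xi_i+R\,\Xi_k\le2R\Big(S+\ln\frac1\delta\Big)+3N,$$

because $(k-1)^3\le R\le k^4$. This is $O(\Gamma)$ by (3) and $R\le N$, so the calls draw $O(n_0\Gamma)$ samples. The rollouts take $O(n_0m\ln(m/\delta))$ samples in expectation, which is $O(n_0\Gamma)$ by (3) and $m\le S$. Finally, $n_0=O(H^3/\epsilon^2)$. ∎

**An illustrative example:** Fix $\delta$ and an integer $q\ge2$. Take $2^{q^2}$ states with two actions each, one hub with $q\,2^{q^2+1}$ actions, and $m=2^q$. Then

$$\frac\Gamma N=\ln\frac1\delta+\frac q{q+1}\ln\frac{q+1}q+\frac{q\ln2}{q+1}=\Theta(1).$$

In comparison, $\ln m$ and $\mathrm{Ent}(A_{1:S})$ are both $\Theta(q)$, and the plug-in factor $\ln N$ is $\Theta(q^2)$. Using $m$ and the action counts together thus gains an unbounded factor over using either one alone.

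*Remark.* For $m=1$, no state is frozen and the output is a stationary randomized policy. In general, each output switches between stationary policies at most $k-1$ times. The lower bound below holds for arbitrary policies.

## 6 The Lower Bound

**Theorem 6.1.** *There is a universal $c>0$ with the following property. Suppose every $A_s\ge2$, $H\ge\max\{2,\log_2(2S/m)\}$ and $\epsilon\le H/2000$. Let $\rho_j$ be the point mass at state $j$. Then every valid algorithm takes at least $cH^3\Gamma/\epsilon^2$ samples in expectation on some instance.*

We place a separate search problem below each initial state, and then bound the cost of solving all of them at once.

### 6.1 Dual Formulation of the Lower Bound

State $S$ is an absorbing sink with reward zero. Let $m'=\min\{m,S-1\}$. For $g\in[m']$, *group* $g$ consists of the states $s<S$ with $s\equiv g\pmod m$, and its root is state $g$. Any other states of the group form a balanced binary tree attached to the root by one edge. Every state has depth at most $\log_2(2S/m)\le H$.

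Let $v_0=1/(1-\gamma^2)$. There are three kinds of action.

- Each tree edge is a *routing* action. It moves deterministically to the child and pays $\beta v_0$.
- The root has one *safe* action. It stays at the root and pays $\beta(v_0+16\epsilon)$.
- Every other action is an *arm*. It pays $1$, stays in place with probability $\gamma$, and otherwise moves to the sink.

All rewards lie in $[0,1]$, since $\beta v_0\le2/3$. Group $g$ has $n_g=\sum_{s\in\text{group }g}(A_s-1)$ arms. Put $n=\sum_gn_g$.

An instance is a vector $\theta$ in which each $\theta_g$ is either $0$ or an arm of group $g$. In the second case that arm is *special*, and its staying probability is increased by

$$\Delta=\frac{320\,\beta\epsilon}{\gamma v_0}\le\frac{960\,\epsilon}{H^2}\le\frac1{2H}.$$

The Kullback–Leibler divergence from an ordinary arm to a special arm is at most

$$\frac{\Delta^2}{(\gamma+\Delta)(\beta-\Delta)}\le4H\Delta^2=:\kappa=O(\epsilon^2/H^3).$$

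**Lemma 6.2.** *A policy that is $\epsilon$-optimal from root $g$ when $\theta_g=0$ is not $\epsilon$-optimal from that root for any $\theta_g\ne0$.*

Let $X(\theta)=\{g:\theta_g\ne0\}$. Let $\hat X$ be the set of $g$ for which $\hat\sigma_g$ would not be $\epsilon$-optimal if $\theta_g$ were $0$. This set is a function of the output. By Lemma 6.2, a valid algorithm has $\Pr_\theta(\hat X=X(\theta))\ge1-\delta$.

We use the following consequence of Lemma 6.2 of Zhou and Tian (2022): if $\delta\le0.1$ and $P(\mathcal E)\ge1-\delta>Q(\mathcal E)$, then $Q(\mathcal E)\ge\frac12e^{-2D(P\|Q)}$.

Let $t(\theta,a)$ be the expected number of samples of arm $a$ on instance $\theta$. We may assume that the expected total is finite on every instance. Let $\theta^{-g}$ be $\theta$ with coordinate $g$ set to $0$. For $g\in X(\theta)$, the chain rule bounds the divergence from the run on $\theta^{-g}$ to the run on $\theta$ by $\kappa\,t(\theta^{-g},\theta_g)$.

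The event $\{\hat X=X(\theta)\setminus\{g\}\}$ has probability at least $1-\delta$ on $\theta^{-g}$. On $\theta$, these events are disjoint errors as $g$ varies. Hence

$$\sum_{g\in X(\theta)}\exp\big(-2\kappa\,t(\theta^{-g},\theta_g)\big)\le2\delta\qquad\text{for every }\theta. \tag{4}$$

As in Zhou and Tian's argument, a prior on the instances acts as a dual solution for these constraints. A product prior gives the following bound.

**Lemma 6.3.** *The constraints (4) imply*

$$\max_\theta\mathbb E_\theta[T]\ge\frac n{4\kappa}\Big(\ln\frac1{4\delta}+\mathrm{Ent}(n_{1:m'})\Big).$$

### 6.2 From Groups to States

It remains to express the entropy of the group sizes in terms of the action counts.

**Lemma 6.4.** *We have $N\le4n$ and $\Gamma\le4n\ln(1/\delta)+2n\,\mathrm{Ent}(n_{1:m'})+6n$.*

For $\delta\le0.1$ we have $\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$ and $\ln(1/\delta)>1$. Lemmas 6.3 and 6.4 therefore give $\max_\theta\mathbb E_\theta[T]=\Omega(\Gamma/\kappa)$, which proves Theorem 6.1. The three lemmas are proved in Appendix C.

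## 7 Conclusion

We determined the adaptive sample complexity of planning from $m$ initial distributions with arbitrary action sets. Each action at state $s$ contributes the logarithm of $\min\{m,N/A_s\}/\delta$, the same transition as in heterogeneous top-$m$ identification. Two cases are left open: the exact rate when $H<\log_2(2S/m)$, and whether one deterministic stationary policy can attain (1) for every $m$.

## Appendix A: Proofs for Section 4

**Proof of Lemma 4.2.** Write $N_b,N_s,N_r$ for the total action counts of $G^{\rm big},G^{\rm small},G^{\rm red}$, and put $E=\mathrm{Ent}(A_{G^{\rm red}})$. Let

$$\Lambda=\sum_uA_u\ln\min\{m,N/A_u\},\qquad\Lambda'=N_b\ln m+N_sE.$$

It suffices to bound each of these by a constant times the other plus $O(N)$.

For $u\in G^{\rm red}$,

$$\ln\frac{N_r}{A_u}\le\ln\min\Big\{m,\frac N{A_u}\Big\}+\Big[\ln\frac{N_r}{mA_u}\Big]_+.$$

For each $i\ge0$, at most $4m$ of these states have $N_r/(mA_u)\in[2^i,2^{i+1})$. Multiplying by $A_u$ and summing, the last terms contribute at most $4N_r\sum_{i\ge0}(i+1)2^{-i}=16N_r$. Thus $N_rE\le\Lambda+16N$ and $E\le\ln m+16$.

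Every $u\in G^{\rm big}$ has $N/A_u>m$, so these states contribute exactly $N_b\ln m$ to $\Lambda$. It follows that $\Lambda'\le2\Lambda+16N$. Conversely,

$$\sum_{u\in G^{\rm small}}A_u\ln\frac N{A_u}\le N_rE+N_r\ln\frac N{N_r}\le N_sE+N_b(\ln m+16)+N,$$

so $\Lambda\le2\Lambda'+17N$. ∎

**Proof of Corollary 4.3.** For $m=S$,

$$0\le N\Big(\ln\frac1\delta+\mathrm{Ent}(A_{1:S})\Big)-\Gamma=\sum_sA_s\Big[\ln\frac N{SA_s}\Big]_+\le\frac Ne.$$

The lower bound then follows from Theorem 6.1.

For the upper bound we use the following result of Zurek and Chen (2026), which is not needed elsewhere in this paper. In an MDP with $S$ states and $A$ actions per state, for every $\epsilon\le H$, the plug-in policy computed from $O(H^3\epsilon^{-2}\ln(SA/\delta))$ samples per pair is $\epsilon$-optimal at all states with probability at least $1-\delta$.

Run Algorithm 2 on the $S$ point masses with parameters $(\epsilon/2,\delta/2)$. Its calls produce at most $2R$ stationary policies $\pi$. Form a new MDP as follows. States with $A_s\le\sqrt N$ keep their actions. Every other state has the mixtures $\pi(\cdot\mid s)$ as its actions, and a sample of a mixture costs one original sample. Every returned policy can be executed in the new MDP, so on success its optimal value is at least $V^*-\epsilon/2$.

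Equalize the action counts by adding zero-reward self-loops, which cost nothing to simulate. Apply the cited result with $(\epsilon/2,\delta/2)$. Replacing a chosen self-loop by a real action cannot lower any value. The result is a stationary policy of the original MDP that is $\epsilon$-optimal everywhere.

Each real pair of the new MDP needs $O(H^3\epsilon^{-2}\ln(N/\delta))$ samples. If $A_s\le\sqrt N$, then $\ln(N/\delta)\le2\ln(N/(A_s\delta))$. Otherwise, $2R\ln(N/\delta)=O(A_s\ln(1/\delta))$. Summing over the states proves the claim. ∎

## Appendix B: Proofs for Section 5

Define the Bellman residual $\mathcal R_{sa}(U)=\beta r(s,a)+\gamma P_{sa}U-U(s)$. The next lemma is a one-step form of the total-variance argument of Azar et al. (2013).

**Lemma B.1.** *For every $U\in[0,1]^S$ and every pair,*

$$\mathcal R_{sa}(\phi(U))\le\phi'(U(s))\,\mathcal R_{sa}(U)-\gamma\alpha\mathrm{Var}_{sa}(U)-\alpha\beta.$$

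*Proof.* Drop the subscripts and put $x=U(s)$. Since $\phi$ is a concave quadratic,

$$P\phi(U)=\phi(PU)-\alpha\mathrm{Var}(U)\le\phi(x)+\phi'(x)(PU-x)-\alpha\mathrm{Var}(U).$$

Also $\gamma(PU-x)=\mathcal R(U)-\beta(r-x)$. Therefore

$$\mathcal R(\phi(U))\le\phi'(x)\mathcal R(U)-\gamma\alpha\mathrm{Var}(U)+\beta\big[r-\phi(x)-\phi'(x)(r-x)\big].$$

The bracket equals $\alpha(2xr-x^2-2)$, which is at most $\alpha(r^2-2)\le-\alpha$. ∎

**Proof of Lemma 5.1.** Fix an optimal deterministic stationary policy $\pi^*$. In this proof, a subscript $s$ refers to the pair $(s,\pi^*(s))$. Let $\underline U$ be the fixed point of the monotone $\gamma$-contraction

$$(\mathcal TY)(s)=\beta r_s+\gamma\inf_{\ell\ge0}\hat P_{(s,\pi^*(s),\ell)}Y,$$

which maps $[0,1]^S$ into itself.

(a) If $v\ge\underline U$ at the frozen states, the Bellman operator of every empirical MDP in Algorithm 1 maps $\underline U$ to a vector that is at least $\underline U$. By monotonicity, $U_\tau\ge\underline U$ for all $\tau$.

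(b) Put $Z_s=\mathcal R_s(\underline U)-\gamma\alpha\mathrm{Var}_s(\underline U)$. We first bound the upper tail of $Z_s$.

Fix $s$ and condition on the blocks of all other states. For $u\in[0,1]$, let $Y^u$ be the fixed point of the operator obtained from $\mathcal T$ by replacing coordinate $s$ with the constant $u$. This vector does not depend on the blocks of $s$. Monotonicity gives

$$Y^u\le Y^{u'}\le Y^u+(u'-u)\qquad(u\le u'),$$

and $Y^{\hat u}=\underline U$ for $\hat u=\underline U(s)$. Define

$$\hat h(u)=(\mathcal TY^u)(s)-u,\qquad h(u)=\mathcal R_s(Y^u)-\gamma\alpha\mathrm{Var}_s(Y^u).$$

The function $\hat h$ is nonincreasing, and $\hat h(\hat u)=0$. The function $h$ is continuous, is fixed by the conditioning, and satisfies $h(\hat u)=Z_s$.

Let $z>0$. If $h<z$ everywhere, then $Z_s<z$. Otherwise let $u_z$ be the largest $u$ with $h(u)\ge z$, and put $Y=Y^{u_z}$. Both are fixed by the conditioning. If $Z_s\ge z$, then $\hat u\le u_z$, so $\hat h(u_z)\le0$ and $h(u_z)-\hat h(u_z)\ge z$. Since $\gamma<1$, some block $b$ of the pair $(s,\pi^*(s))$ then satisfies

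$$(P_b-\hat P_b)Y-\alpha\mathrm{Var}_b(Y)\ge z.$$

A centered variable $\xi$ with $|\xi|\le1$ has $\mathbb Ee^{\alpha\xi}\le e^{\alpha^2\mathrm{Var}(\xi)}$. For one block, the last display therefore has probability at most $e^{-\alpha n_0w_bz}$. Taking $z=\alpha\beta y$ with $y\ge1$ and summing over $\ell$ gives

$$\Pr(Z_s\ge\alpha\beta y)\le2e^{-64L_sy}.$$

Hence $\zeta_s=[Z_s/(\alpha\beta)-1]_+$ satisfies

$$\mathbb E\zeta_s\le\frac{e^{-L_s}}{32}\le\frac\delta{32}\max\Big\{\frac1m,\frac{A_s}N\Big\}.$$

Let $d_j$ be the normalized discounted state distribution of $\pi^*$ from $\rho_j$ in the true MDP. It is not random. We charge each state with many actions once, and charge the other states according to their occupancy:

$$\mathbb E\max_j\sum_sd_j(s)\zeta_s\le\sum_{s:A_s>N/m}\mathbb E\zeta_s+\sum_{j=1}^m\sum_{s:A_s\le N/m}d_j(s)\,\mathbb E\zeta_s\le\frac\delta{16}.$$

With probability at least $1-\delta/16$, we thus have $\sum_sd_j(s)\zeta_s\le1$ for all $j$.

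By definition, $\mathcal R_s(\underline U)\le\gamma\alpha\mathrm{Var}_s(\underline U)+\alpha\beta(1+\zeta_s)$. The right side is nonnegative and $0\le\phi'\le1$, so Lemma B.1 gives $\mathcal R_s(\phi(\underline U))\le\alpha\beta\zeta_s$. Telescoping along $\pi^*$ yields

$$\rho_jU^*-\rho_j\phi(\underline U)=H\sum_sd_j(s)\,\mathcal R_s(\phi(\underline U))\le\alpha.$$

Since $\phi(\underline U)\le\underline U+2\alpha$, part (b) follows. ∎

**Proof of Lemma 5.2.** Fix a finite set $D$ of blocks and a number $t>0$. Define

$$M(W)=\sum_{b\in D}n_0w_b(\hat P_b-P_b)W,\qquad Q(W)=\sum_{b\in D}n_0w_b\mathrm{Var}_b(W).$$

The map $M$ is linear. For fixed $W$, it is a sum of independent centered terms bounded by $2\|W\|_\infty$, with total variance $Q(W)$.

Put $y=t+2S$ and $K=16y/\alpha^2$. Consider the norm

$$\|W\|=\max\big\{\|W\|_\infty,\sqrt{Q(W)/K}\big\}.$$

Its unit ball has a $\frac12$-net in the same norm with at most $5^S\le e^{2S}$ points. By Bernstein's inequality, with probability at least $1-e^{-t}$, we have $M\le\sqrt{2Ky}+4y/3$ on the whole net. By linearity, the supremum of $M$ over the ball is at most twice this bound, which is at most $16y/\alpha=\alpha K$. Thus, for all $W\in[0,1]^S$,

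$$M(W)\le\alpha K\|W\|\le\alpha Q(W)+\frac{16(t+2S)}\alpha. \tag{5}$$

Now fix $i\le m$ and consider only blocks at states $s\ge i$. At these states $A_s/N\le1/i$ and $1/m\le1/i$, so $e^{-L_s}\le1/i$. Consequently

$$\Psi:=\sum_be^{-4w_b}\le2N/i^4.$$

Apply (5) to every finite set $D$ of these blocks, with

$$t=\ln(8i^2/\delta)+\Psi+4\sum_{b\in D}w_b.$$

The failure probabilities sum to at most

$$\frac\delta{8i^2}\,e^{-\Psi}\prod_b(1+e^{-4w_b})\le\frac\delta{8i^2}.$$

Their sum over $i$ is at most $\delta/4$. Outside the failure event, divide (5) by $n_0\ge64/(\alpha^2\beta)$ to obtain

$$\sum_{b\in D}w_b\big[(\hat P_b-P_b)W-\alpha\mathrm{Var}_b(W)-\alpha\beta\big]\le\frac{\alpha\beta}4\Big(2S+\ln\frac{8i^2}\delta+\Psi\Big)\le\alpha\beta\,\Xi_i.$$

The last step uses $\ln(8i^2)\le2S$. Taking the supremum over finite $D$ proves the lemma. ∎

**Proof of Lemma 5.3.** Put $U=U^\sigma$ and $W=\phi(U)$. At a frozen state $f$ we have $U(f)=U^{\sigma_f}(f)$, so $v(f)-W(f)\le\eta$.

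Telescope $W$ along the trajectory of the empirical MDP at clock time $\tau$, up to the first frozen state. The terminal term is at most $\eta$, so

$$\rho U_\tau-\rho W\le\eta+H\sum_bd_\tau(b)\big[\mathcal R_b(W)+\gamma(\hat P_b-P_b)W\big].$$

This inequality is algebraic, and it holds even though $W$ depends on the samples. Integrating over $\tau$ replaces $U_\tau$ by $\bar U$ and $d_\tau$ by $\mu$.

Since $\phi$ is $1$-Lipschitz on $[0,1]$, we have $\mathrm{Var}_b(W)\le\mathrm{Var}_b(U)$. By Lemma B.1, the bracket for a block at state $s$ is at most

$$\phi'(U(s))\,\mathcal R_b(U)+x_b(W).$$

At every unfrozen state, the Bellman equation for $\sigma$ reads $\sum_a\pi(a\mid s)\mathcal R_{sa}(U)=0$. Because $\pi$ is proportional to the loads, the first terms cancel when summed against $\mu$.

Finally, $\mu(b)\le w_b/B$, and $x_b(W)=x_b(W-2\alpha)$ with $W-2\alpha\in[0,1]^S$. Lemma 5.2 gives

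$$\rho\bar U-\rho W\le\eta+\frac HB\sum_{b:\,s\ge i}w_bx_b(W)\le\eta+\frac{\alpha\,\Xi_i}B.\qquad∎$$

## Appendix C: Proofs for Section 6

**Proof of Lemma 6.2.** Take the potential that equals $v_0$ off the sink and $0$ at the sink. Its unnormalized Bellman residual is $16\beta\epsilon$ for the safe action, $320\beta\epsilon$ for a special arm, and zero for all other actions. Any policy started at root $g$ therefore has value

$$v_0+16\epsilon\,y_{\rm safe}+320\epsilon\,y_{\rm sp},$$

where $y_{\rm safe}$ and $y_{\rm sp}$ are the normalized discounted frequencies of the two actions. Their sum is at most one.

If $\theta_g=0$, the optimal value is $v_0+16\epsilon$, so an $\epsilon$-optimal policy has $y_{\rm safe}\ge15/16$. Making an arm special does not decrease the probability of any history that avoids the sink. The same policy then still has $y_{\rm safe}\ge15/16$, and its value is at most $v_0+36\epsilon$.

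On the other hand, routing to the special arm and repeating it gives $y_{\rm sp}\ge\gamma^H\beta/(1-\gamma^2)\ge1/8$. The optimal value is therefore at least $v_0+40\epsilon$. ∎

**Proof of Lemma 6.3.** Write $X=X(\theta)$ and $n_X=\sum_{g\in X}n_g$. Applying Jensen's inequality to (4), with weights $n_g/n_X$, gives

$$2\kappa\sum_{g\in X}n_g\,t(\theta^{-g},\theta_g)\ge\sum_{g\in X}n_g\ln\frac{n_X}{2\delta n_g}. \tag{6}$$

Both sides are zero when $X$ is empty.

Draw the coordinates of $\theta$ independently. Each $\theta_g$ is $0$ with probability $1/2$, and is otherwise uniform on the $n_g$ arms of its group. For $g\in X(\theta)$, the prior mass of $\theta^{-g}$ is $n_g$ times that of $\theta$. Taking expectations over the prior,

$$\max_\theta\mathbb E_\theta[T]\ge\mathbb E\sum_{g\notin X}\ \sum_{\text{arms }a\text{ of }g}t(\theta,a)=\mathbb E\sum_{g\in X}n_g\,t(\theta^{-g},\theta_g).$$

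By convexity, $\mathbb E[n_X\ln n_X]\ge\frac n2\ln\frac n2$. The right side of (6) thus has expectation at least $\frac12\sum_gn_g\ln\frac n{4\delta n_g}$, which proves the claim. ∎

**Proof of Lemma 6.4.** For $s<S$, let $a_s=A_s-1\ge A_s/2$ and $\bar a_s=\max\{a_s,n/m\}$. Since $A_S\le N/2$, we have $N\le4n$.

For $i\ge1$, the ordering of the states implies that $a_{g+im}$ is at most the average of $a_{(i-1)m+1},\dots,a_{im}$. So the sum of $a_s$ over the non-root states of any group is at most $n/m$. It follows that $\sum_{s\in\text{group }g}a_s/\bar a_s\le2$. Writing $g(s)$ for the group of $s$, Jensen's inequality gives

$$\sum_{s<S}\frac{a_s}n\ln\frac{n_{g(s)}}{\bar a_s}\le\ln\Big(\sum_g\frac{n_g}n\sum_{s\in\text{group }g}\frac{a_s}{\bar a_s}\Big)\le\ln2.$$

Since $\min\{m,N/A_s\}\le4n/\bar a_s$, we obtain

$$\sum_{s<S}A_s\ln\min\Big\{m,\frac N{A_s}\Big\}\le2\sum_{s<S}a_s\ln\frac{4n}{\bar a_s}\le2n\big(\mathrm{Ent}(n_{1:m'})+\ln8\big).$$

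The sink contributes at most $A_S\ln(N/A_S)\le N/e\le4n/e$. Adding $N\ln(1/\delta)\le4n\ln(1/\delta)$ and using $2\ln8+4/e<6$ completes the proof. ∎
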